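# Secure Degrees of Freedom of the Multiple Access Wiretap Channel with Three or More $N$-Antenna Users: Infinitely Many Plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L$-user multiple access wiretap channel in which every transmitter and the legitimate receiver have $N$ antennas, the eavesdropper has $K$ antennas, and the real channel gains are known to all terminals. For $L=2$, Mukherjee and Ulukus showed that the optimal sum secure degrees of freedom (s.d.o.f.) consists of five linear pieces in $K$. One piece is an interior plateau, on which extra eavesdropper antennas cause no loss. We ask how many plateaus there are with more users. We determine the optimal sum s.d.o.f. $d_s$ for all $L\ge3$, $N$ and $K$, both for continuously distributed fading gains and for almost all fixed gains. The value is computed by a Euclidean-type algorithm on three integer vectors. For every $L\geq 3$, the ratio $d_s/N$ is a function of $K/N$ with infinitely many plateaus, and their endpoints accumulate at uncountably many points.

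## 1 Introduction

We consider $L$ transmitters that send independent confidential messages to one receiver. Each of these terminals has $N$ antennas, and an eavesdropper listens with $K$ antennas. For two users, Mukherjee and Ulukus [1] found the optimal sum s.d.o.f. $d_s$ for generic, fully known channel gains. As $K$ grows, $d_s$ falls from $N$ to $0$, but it pauses at $2N/3$ throughout $N\le K\le 4N/3$. Our goal is to find out whether such pauses persist with more users, and how many there are.

To do so, we determine $d_s$ for all $L\ge 3$, $N$ and $K$. The result differs sharply from the two-user curve. With three users, there are plateaus of heights
$$\frac{d_s}{N}=\frac34,\ \frac8{11},\ \frac{21}{29},\ \frac{55}{76},\dots\qquad\text{beginning at}\qquad \frac KN=\frac32,\ \frac53,\ \frac{27}{16},\ \frac{71}{42},\dots$$
Far enough along this sequence, each gap contains another infinite sequence of plateaus, and the nesting continues to every depth. The accumulation points of the plateau endpoints include a Cantor set. The same holds for every $L\ge3$.

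The converse reduces arbitrary codes to an optimization over subspaces of a single channel use. We solve this optimization by locating the point at which a line leaves a three-dimensional polytope. Our algorithm walks along the faces of this polytope.

For achievability, we write the channel matrices as values of polynomial matrices whose degrees are supplied by the algorithm. The jamming signals then reach the receiver as polynomials, while the messages reach it as rational functions with distinct poles. This construction gives a vector space alignment scheme for fading gains and a real alignment scheme for fixed gains.

*Related Work:* The multiple access wiretap channel is due to Tekin and Yener [2]. With single antennas, reference [3] achieves $(L-1)/L$, and Xie and Ulukus [4] establish the optimal value $L(L-1)/(L(L-1)+1)$. With multiple antennas and a known eavesdropper channel, the exact results closest to ours concern two transmitters [1], [5]. Curves with infinitely many pieces occur for the three-user interference channel [6] and for distributed linear computation [7]. Those curves have at most two accumulation points.

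Our entropy lemma adapts the critical subspace induction of [8] and is related to the inequalities in [9], [10]. The algorithm follows the Derksen–Weyman algorithm for canonical decompositions [11], applied to blocks as in [12]. Polytopes of the type we use are studied in [13]. A comparable fractal structure is known for sheaves on the projective plane [14], [15], and it guided Section 7. Separating messages by their poles resembles cross subspace alignment [16]. The monomial precoders come from [17], [18].

## 2 System Model

The channel outputs at time $t$ are
$$\mathbf Y(t)=\sum_{i=1}^L\mathbf H_i(t)\mathbf X_i(t)+\mathbf N_1(t),\qquad \mathbf Z(t)=\sum_{i=1}^L\mathbf G_i(t)\mathbf X_i(t)+\mathbf N_2(t).$$
The real matrices $\mathbf H_i$ and $\mathbf G_i$ have sizes $N\times N$ and $K\times N$, and the noises are standard Gaussian. We write $\mathbf H=[\mathbf H_1\cdots\mathbf H_L]$ and $\mathbf G=[\mathbf G_1\cdots\mathbf G_L]$, and let $\mathbf X$ be the stacked input.

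*Fixed* gains do not depend on $t$. *Fading* gains are i.i.d. over entries and time, with a density of bounded support. All terminals know the current gains.

The transmitters have independent uniform messages $W=(W_1,\dots,W_L)$, independent private randomness, and average power $P$ each. A sum rate $R$ is achievable if the error probability and $\frac1nI(W;\mathbf Z^n)$ vanish as the block length $n$ grows. Information quantities are conditioned on the gains. The sum s.d.o.f. is $d_s=\limsup_{P\to\infty}\sup R/(\frac12\log P)$.

Let
$$D=LN-K.$$
If $D\le0$, the eavesdropper can invert its channel and $d_s=0$. We therefore assume $D>0$, so that $D$ is the dimension of the nullspace of $\mathbf G$.

## 3 Main Results

For $x=(c,u,s)$ and $x'=(c',u',s')$, define
$$\langle x,x'\rangle=cc'+uu'+Lss'-L(c+u)s',\qquad q(x)=\langle x,x\rangle .$$
Let $\alpha=(D,N,N)$, so that $q(\alpha)=N^2+D^2-LND$. For a pair $(x,y)$, put $g=-\langle y,x\rangle$. A *move* replaces the pair by
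$$\Big(y+\tfrac{g}{q(x)}x,\ \big(1-\tfrac g{q(x)}\big)x\Big)\ \text{ if } q(x)\ge q(y),\qquad \Big(\big(1-\tfrac g{q(y)}\big)y,\ x+\tfrac g{q(y)}y\Big)\ \text{ otherwise.}\tag{1}$$

**Algorithm.** Start with $x_1=(0,0,N)$, $x_2=(D,0,0)$ and $x_3=(0,N,0)$. In round $k=0,1,\dots$, do the following.

1. If $k$ is even, the active pair is $(x_1,x_2)$. With $(c,u,s)=x_3$, record
$$\delta_k=\frac{Nu}{(L-1)s+u-c}.$$
If $k$ is odd, the active pair is $(x_2,x_3)$. With $(c,u,s)=x_1$, record
$$\delta_k=\frac{Dc}{Lc+(L-2)u-(L-1)s}.$$
2. If the active pair $(x,y)$ has $q(x+y)\le0$, stop.
3. Otherwise, apply moves to it as long as $g>0$. If a zero vector appears, discard these moves and stop. If not, update the pair and begin the next round.

On stopping in round $k$, let $\beta_*=(c,u,s)$ be $x_1+x_2$ if $k$ is even and $x_1$ if $k$ is odd. Record
$$\delta_*=\frac{LND(s-u)}{L(N+D)(s-u)-Nc+Du}.$$
Fractions with zero denominator are ignored.

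**Theorem 1.** *Let $L\ge3$ and $D>0$. The following hold for fading gains and for almost all fixed gains.*

- *If $N^2+D^2\ge LND$, then $d_s=\min(N,D)$.*
- *If $N^2+D^2<LND$, the algorithm terminates, and $d_s$ is the smallest positive number it records.*

For example, take $L=N=3$ and $K=5$. Round 0 records $3$ and produces $x_1=(3,0,2)$ and $x_2=(1,0,1)$. Round 1 records $12/5$ and stops. Then $\delta_*=24/11$, so $d_s=24/11$.

If $K^2-LNK+LN^2\le 0$, or if $N=1\le K<L$, the algorithm stops in round 0 and
$$d_s=\frac{LND}{LD+K}.$$
For $N=K=1$ this is the value in [4].

For three users, the first few rounds and the monotonicity of $d_s$ in $K$ give the following table, where $D=3N-K$. Theorem 1 also covers the two gaps in the table.

| Range of $K/N$ | $d_s$ |
|---|---|
| $[0,\,2/3]$ | $N$ |
| $[2/3,\,1]$ | $3D/7$ |
| $[1,\,8/7]$ | $6N/7$ |
| $[8/7,\,7/6]$ | $6D/13$ |
| $[2-\sqrt6/3,\,4/3]$ | $3ND/(N+3D)$ |
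| $[4/3,\,3/2]$ | $D/2$ |
| $[3/2,\,8/5]$ | $3N/4$ |
| $[8/5,\,2\sqrt6/3]$ | $6ND/(7N+3D)$ |
| $[(9-\sqrt5)/4,\,11/6]$ | $2ND/(N+2D)$ |
| $[11/6,\,2]$ | $3D/5$ |

The proof also gives a reciprocity: $d_s$ is unchanged when $N$ and $D$ are exchanged, provided both pairs define channels. This carries the table over to $K>2N$.

The algorithm is homogeneous, so $d_s/N=f_L(K/N)$ for a function $f_L$ on the rationals. A *plateau* is a maximal interval of positive length on whose rational points $f_L$ is constant.

**Theorem 2.** *Let $L\ge3$.*

*(a) Put $a_0=0$, $a_1=1$ and $a_{k+1}=La_k-a_{k-1}$. For every $k\ge1$, the function $f_L$ has a plateau with left endpoint and height*
$$\frac KN=L-\frac{a_{k+1}}{(L-1)a_k},\qquad \frac{d_s}N=\frac{a_{k+1}}{a_{k+1}+(L-2)a_k}.$$

*(b) The plateau endpoints have uncountably many accumulation points in $[L-\frac L{L-1},\,L-1]$.*

Section 4 proves the converse of Theorem 1. Sections 5 and 6 give the schemes for fading and fixed gains. Section 7 proves Theorem 2.

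## 4 Proof of the Converse

Let the columns of $\mathbf A$ be a basis of the nullspace of $\mathbf G$, and let $\mathbf A_i$ be the $N\times D$ block belonging to user $i$. Put $\mathbf T_i=\mathbf H_i^{-1}$. For subspaces $C\subseteq\mathbb C^D$ and $U\subseteq\mathbb C^N$, define
$$r(C,U)=\sum_i\dim\big((\mathbf H_i\mathbf A_iC+U)/U\big).$$
Let $\bar d$ be the largest $d$ for which some random pair $(C,U)$ satisfies
$$E\dim C\ge d,\qquad E\operatorname{codim}U\ge d,\qquad E\,r(C,U)\le d.\tag2$$
The possible triples $(\dim C,\operatorname{codim}U,r)$ are the same for all channels outside a proper algebraic set. Hence $\bar d$ depends only on $L$, $N$ and $D$. Clearly $\bar d\le\min(N,D)$. Transposing the generic matrices $\mathbf H_i\mathbf A_i$ exchanges $C$ with the annihilator of $U$, which gives the reciprocity for $\bar d$.

We first prove $d_s\le\bar d$ and then evaluate $\bar d$. We use the language of quivers, that is, directed graphs [19]. A *representation* $V$ assigns a vector space $V_v$ to each vertex and a linear map $V_a$ to each arrow. A *subrepresentation* is a family of subspaces preserved by these maps. Its *dimension vector* lists their dimensions.

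### 4.1 Proof of $d_s\le\bar d$

Write $[\xi]$ for the coordinatewise integer part, and put $\rho=\frac12\log P$ with $P\ge2$.

**Lemma 1.** *Let $V$ be a real representation of an acyclic quiver without multiple arrows, and let $\theta$ be a linear function of dimension vectors. Let $\xi_v\in V_v$ be random vectors with $E\|\xi_v\|^2=O(P)$, and let $Q_v$ be discrete random variables. Suppose that for every arrow $a:v\to w$,*
$$H\big(Q_w,[\xi_w-V_a\xi_v]\,\big|\,Q_v\big)=O(1).\tag3$$
*Then the vector $h$ with entries $h_v=H([\xi_v]\mid Q_v)$ satisfies*
$$\theta(h)\le\rho\max_{V'\subseteq V}\theta(\dim V')+O(1).$$
*The last constant depends only on $V$, $\theta$ and the constants in the hypotheses.*

*Proof.* We induct on the total dimension and delete vertices of dimension zero. The convex hull of the vectors $\dim V'$ is a full-dimensional polytope, since $V$ can be built up one coordinate at a time, starting from the sinks. Every $\theta$ is a nonnegative combination of the facet normals at a vertex where it is maximal. So we may assume that $\theta$ defines a facet.

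Suppose the facet contains $\dim V'$ with $0\ne V'\ne V$. Choose bases adapted to $V'$, which changes the entropies by $O(1)$. Write $\xi_v=(\xi_v',\xi_v'')$, where $\xi''_v$ is the image in $V_v/V_v'$.

The variables $(\xi_v'',Q_v)$ satisfy (3) on $V/V'$. The variables $(\xi_v',(Q_v,[\xi_v'']))$ satisfy (3) on $V'$, because $[\xi_v'']$ and $[\xi_w-V_a\xi_v]$ determine both $\xi_w''$ and $\xi_w'-V_a'\xi_v'$ up to bounded errors. The two entropy vectors add up to $h$. The maximum of $\theta$ over subrepresentations is $\theta(\dim V')$ for $V'$ and $0$ for $V/V'$. The induction hypothesis now gives the claim.

Otherwise the facet lies in the segment from $0$ to $\dim V$, so the quiver has at most two vertices. With one vertex, the claim is $0\le h_v\le\rho\dim V_v+O(1)$. With two vertices, of which $w$ is a sink, $\theta$ is a positive multiple of $h_v/\dim V_v-h_w/\dim V_w$. Testing $\theta\le0$ on the kernel and the image shows that there is an arrow $a:v\to w$ with $V_a$ bijective. Then (3) gives $h_v\le h_w+O(1)$. ∎

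Fix $\gamma_1,\gamma_2,\gamma_3\ge0$ and let
$$\mu=\max_{C,U}\big(\gamma_1\dim C+\gamma_2\operatorname{codim}U-\gamma_3r(C,U)\big).$$
Consider one channel use with independent pairs $(W_i,\mathbf X_i)$ and integer inputs. We apply Lemma 1 to the quiver with arrows $\mathsf C\to\mathsf S_i\leftarrow\mathsf J_i\to\mathsf U$, which carry the maps $\mathbf A_i$, $\mathbf I$ and $\mathbf H_i$. The variables are as follows.

| Vertex | $\xi_v$ | $Q_v$ |
|---|---|---|
| $\mathsf C$ | $(\mathbf A^T\mathbf A)^{-1}\mathbf A^T\mathbf X$ | $[\mathbf{GX}]$ |
| $\mathsf S_i$ | $\mathbf X_i$ | constant |
| $\mathsf J_i$ | $\mathbf X_i$ | $W,\ (\mathbf X_j)_{j\ne i}$ |
| $\mathsf U$ | $\mathbf{HX}$ | $W$ |

Condition (3) holds for the first type of arrow because $\mathbf X-\mathbf A\xi_{\mathsf C}$ is a linear function of $\mathbf{GX}$. It is immediate for the other two types. Every subrepresentation $(C,S_i,J_i,U)$ has $\sum_i(\dim S_i-\dim J_i)\ge r(C,U)$. Therefore
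$$\gamma_1H(\mathbf X|[\mathbf{GX}])-\gamma_2H([\mathbf{HX}]|W)-\gamma_3\sum_iI(W_i;\mathbf X_i)\le(\mu-\gamma_2N)\rho+O(1).\tag4$$

Now take any code and put $\bar{\mathbf X}=[\mathbf X]$. The differences $\mathbf Y-[\mathbf H\bar{\mathbf X}]$ and $\mathbf Z-[\mathbf G\bar{\mathbf X}]$ have bounded power. Fano's inequality therefore gives $H(W|[\mathbf H\bar{\mathbf X}]^n)=O(n)$, and we also have $H([\mathbf G\bar{\mathbf X}]^n|\mathbf Z^n)=O(n)$. The constants do not depend on $P$. Together with the secrecy constraint, these bounds give
$$\begin{aligned}nR&\le H(\bar{\mathbf X}^n|[\mathbf G\bar{\mathbf X}]^n)+O(n),\\ nR&\le nN\rho-H([\mathbf H\bar{\mathbf X}]^n|W)+O(n),\\ nR&\ge\textstyle\sum_iI(W_i;\bar{\mathbf X}_i^n).\end{aligned}$$

Expand each information quantity by the chain rule, and condition its $t$th term on $\bar{\mathbf X}^{t-1}$. This bounds the first entropy from above and the second from below, and it leaves the mutual informations unchanged. The pairs $(W_i,\bar{\mathbf X}_i(t))$ remain independent under this conditioning. Thus (4) and Jensen's inequality give
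$$(\gamma_1+\gamma_2-\gamma_3)\,d_s\le\mu.\tag5$$

For fading gains, the best constant in (4) depends on the channel and is almost surely finite. It is measurable, since it suffices to test finitely supported laws with rational probabilities. Choose a threshold that it exceeds with probability at most $\epsilon$. In slots above the threshold, bound the left side of (4) by $\gamma_1H(\mathbf X)$. By Jensen's inequality these slots contribute $O(n\epsilon\log(P/\epsilon))$. Letting $P\to\infty$ and then $\epsilon\to0$ gives (5) again.

Since (5) holds for all nonnegative weights, the separation theorem shows that $d=d_s$ is feasible in (2). Hence $d_s\le\bar d$.

### 4.2 A Polytope and Its Frames

From now on we use the quiver with two sources and $L$ sinks, and an arrow from each source to each sink. The maps $\mathbf A_i:\mathbb C^D\to\mathbb C^N$ and $\mathbf T_i:\mathbb C^N\to\mathbb C^N$ into sink $i$ form a general representation $V$.

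We record a dimension vector as $(c,u,s)$, where $c$ and $u$ are the source dimensions and $s$ is the average sink dimension. It is *symmetric* if all sink dimensions agree. Let $\Pi\subset\mathbb R^3$ be the convex hull of the vectors of all subrepresentations of $V$, and put
$$\ell(d)=\big(d,\ N-d,\ N-d+d/L\big).$$
We claim that
$$\bar d=\max\{d:\ell(d)\in\Pi\}.$$
A subrepresentation has sinks $S_i\supseteq\mathbf A_iC+\mathbf T_iU$, so $L(s-u)\ge r(C,U)$. Hence $\ell(d)\in\Pi$ implies (2). Conversely, given (2), replace $C$ by $0$ and $U$ by $\mathbb C^N$ with suitable probabilities, so that the first two inequalities become equalities. This does not increase $r$. Then take $S_i=\mathbf A_iC+\mathbf T_iU$, enlarged to $\mathbb C^N$ with a suitable probability.

The polytope $\Pi$ contains $0$ and the rectangle $[0,D]\times[0,N]\times\{N\}$. So $\ell(d)$ is an interior point for small $d>0$, and hence for $0<d<\bar d$. This gives the following rule.

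> **(R)** If $d>0$ and $\ell(d)$ lies on a supporting plane of $\Pi$, then $d\ge\bar d$. Equality holds if also $\ell(d)\in\Pi$.

We need some standard facts [19]. For representations $F$ and $F'$, the spaces $\operatorname{Hom}(F,F')$ and $\operatorname{Ext}(F,F')$ are the kernel and cokernel of
$$(\phi_v:F_v\to F'_v)_v\longmapsto(\phi_wF_a-F_a'\phi_v)_{a:v\to w}.\tag6$$
If one of the two dimension vectors is symmetric, then $\dim\operatorname{Hom}-\dim\operatorname{Ext}=\langle\dim F,\dim F'\rangle$. We use the same bracket for this difference in general. Vanishing of $\operatorname{Ext}(F,F')$ passes to subrepresentations of $F$, to quotients of $F'$, and to extensions in either argument.

We call $F$ *rigid* if $\operatorname{Ext}(F,F)=0$. A rigid representation has an open dense isomorphism class, so its dimension vector determines it. We also use two theorems.

- (Schofield [20, Theorem 3.3].) If a general representation of dimension $\alpha$ has a subrepresentation of dimension $\beta$, then $\langle\beta,\alpha-\beta\rangle\ge0$.
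- (Crawley-Boevey [21], with the order reversed.) Call a sequence of rigid indecomposables *exceptional* if Hom and Ext vanish from each term to every later term. Adjacent terms $(F,F')$ can be replaced by $(F'',F)$, or by $(F',F''')$, so that the sequence remains exceptional. With $k=\langle\dim F',\dim F\rangle$, the new terms satisfy $\dim F''=\pm(\dim F'-k\dim F)$ and $\dim F'''=\pm(\dim F-k\dim F')$.

Start with the exceptional sequence of simple representations, divided into three blocks: the $L$ sinks, the first source, and the second source. Move one whole block past an adjacent block any number of times. If $E_p$ is the direct sum of the $p$th block and $e_p=\dim E_p$, we call $(e_1,e_2,e_3)$ a *frame*. A block move changes adjacent vectors by
$$(e,e')\mapsto\Big(\pm\big(e'-\tfrac{\langle e',e\rangle}{q(e)}e\big),\,e\Big)\quad\text{or}\quad\Big(e',\,\pm\big(e-\tfrac{\langle e',e\rangle}{q(e')}e'\big)\Big).\tag7$$
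The fractions are integers, and the signs make the vectors nonnegative.

To justify (7), note that it follows from the second theorem whenever Hom and Ext vanish between distinct members of a block. The resulting formulas for the individual members commute with permutations of the users. So every block remains either one symmetric object or $L$ objects permuted in the natural way. A transposition then shows that Hom and Ext again vanish in both directions within a block.

It follows that each $e_p$ is symmetric, each $E_p$ is rigid, and $q(e_p)\in\{1,L\}$. Moreover, Hom and Ext vanish from $E_p$ to $E_{p'}$ for $p<p'$. In particular, a frame is a basis of $\mathbb R^3$.

**Lemma 2.** *Let $\alpha=x_1+x_2+x_3$, where $x_p=m_pe_p$ for a frame and integers $m_p\ge0$. Then a general $V$ has a flag $0\subseteq V_1\subseteq V_2\subseteq V$ with factors $F_p=E_p^{m_p}$. The flag is real if $V$ is real. Moreover,*
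$$\textstyle\sum_p\lambda_px_p\in\Pi\quad\text{whenever}\quad1\ge\lambda_1\ge\lambda_2\ge\lambda_3\ge0,\tag8$$
$$\langle e_1,\alpha-\beta\rangle\ge0\quad\text{and}\quad\langle\beta,e_3\rangle\ge0\quad\text{for all }\beta\in\Pi.\tag9$$

*Proof.* Consider the map that applies a change of bases to a block upper triangular representation with block sizes $x_1,x_2,x_3$. Its differential at $F_1\oplus F_2\oplus F_3$ is onto by (6), since $\operatorname{Ext}(F_p,F_{p'})=0$ for $p<p'$. So the map is dominant. By rigidity, general diagonal blocks are isomorphic to the $F_p$. This gives the flag, and (8) follows by convexity.

If $V$ is real, the conjugate flag has isomorphic factors, again by rigidity. It equals the original flag because $\operatorname{Hom}(F_p,F_{p'})=0$ for $p<p'$.

Finally, $\operatorname{Ext}(E_1,V)=\operatorname{Ext}(V,E_3)=0$. Hence $\operatorname{Ext}(E_1,V/V')=\operatorname{Ext}(V',E_3)=0$ for every $V'\subseteq V$, which gives (9). ∎

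### 4.3 Evaluation of $\bar d$ for $N^2+D^2<LND$

A move (1) preserves $x+y$ and corresponds to (7). So throughout the algorithm, $x_1,x_2,x_3$ are integer multiples of the vectors of a frame, and their sum is $\alpha$.

**Lemma 3.** *If $q(\alpha)<0$, the algorithm terminates. Each round begins with positive multiples of the frame vectors, and with $g>0$ for the active pair.*

*Proof.* Consider a pair with $\langle x,y\rangle=0$ and $0<g<q(x)+q(y)$. The two cases of (1) are mirror images, so suppose $q(x)\ge q(y)$ and put $\kappa=g/q(x)\in(0,2)$. The move changes $(q(x),q(y),g)$ into
$$\big(q(y),\ (1-\kappa)^2q(x),\ (\kappa-1)g\big).$$
Thus every move decreases the positive integer $\sum_pq(x_p)$, and $g$ becomes zero exactly when a zero vector appears.

We claim that the sequence of moves ends at a pair $(x^*,y^*)$ with
$$x^*=\mu x+\lambda y,\qquad 0\le\mu\le\lambda\le1 .$$
If $\kappa\le1$, then $(\mu,\lambda)=(\kappa,1)$. If $\kappa>1$, induction on the number of moves gives coefficients $0\le\mu'\le\lambda'\le1$ relative to the new pair. Then $\lambda=\mu'$ and $\mu=\kappa\mu'-(\kappa-1)\lambda'\le\lambda$. The relation $\langle x^*,y^*\rangle=0$ reads
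$$q(x)\mu(1-\mu)=\lambda\big(g(1-\mu)-q(y)(1-\lambda)\big).$$
Its right side is nonnegative because $g>q(y)$. So $\mu\ge0$, and the claim holds.

Hence $x^*$ and $y^*$ are nonnegative combinations of $x$ and $y$. The antisymmetric part of the bracket gives $\langle y^*,x^*\rangle=g(\lambda-\mu)$. In a round that does not stop, this number is positive, so $\mu<\lambda$.

It remains to check the sign of $g$ in the next round. Initially $\langle x_2,x_1\rangle<0=\langle x_3,x_2\rangle$. Suppose an even round begins with $\langle x_3,x_2\rangle\ge0$ and does not stop. Put $z=x_1+x_2$. Then $\langle x_3,z\rangle=q(\alpha)-q(z)-q(x_3)<0$, so
$$\langle x_3,x_2^*\rangle=(1-\mu)\langle x_3,z\rangle-(\lambda-\mu)\langle x_3,x_2\rangle<0.$$
For an odd round, put $z=x_2+x_3$. In the same way, $\langle x_2^*,x_1\rangle=\lambda\langle z,x_1\rangle-(\lambda-\mu)\langle x_2,x_1\rangle<0$. Every completed round therefore contains a move, and the algorithm terminates. ∎

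**Lemma 4.** *The plane through $0$, $\beta_*$ and $\alpha$ supports $\Pi$.*

*Proof.* Suppose the algorithm stops because a zero vector appears. Then $\beta_*$ and $\alpha-\beta_*$ are multiples of two vectors of a frame. Move the third vector to the last position by (7), which leaves the other two unchanged, and apply (9).

Now suppose it stops with $q(x_1+x_2)\le0$. The case $q(x_2+x_3)\le0$ follows from the same argument for the dual representation. Write $q_p=q(x_p)$, so that $g\ge q_1+q_2$. For $\beta=\sum\lambda_px_p$, put
$$\theta(\beta)=\lambda_2-\lambda_1=\frac{\langle x_2,\beta\rangle}{q_2}+\Big(\frac g{q_2}-1\Big)\frac{\langle x_1,\beta\rangle}{q_1}.$$
We must show that $\theta\le0$ on $\Pi$. The last expression shows that $\theta\le0$ on subrepresentations of $F_3$, since $\operatorname{Hom}(F_1\oplus F_2,F_3)=0$.

Suppose $\theta$ has a positive maximum on the subrepresentations of $V$. The maximizers are closed under intersection. Let $V'$ be the smallest one, and let $\beta$ be its dimension vector. The set of dimension vectors occurring in a general $V$ is invariant under permutations of the users, so $\beta$ is symmetric.

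Every nonzero quotient of $V'$ has $\theta>0$, so $\operatorname{Hom}(V',F_3)=0$. Hence $V'\subseteq V_2$, and together with (9) we get $\lambda_3=0$. Also $\lambda_1\le1$ by (9), and $\lambda_2\ge0$ because $\operatorname{Ext}(V_2,F_2)=0$. Since $\lambda_2>\lambda_1$,
$$\begin{aligned}\langle\beta,\alpha-\beta\rangle&=q_1\lambda_1(1-\lambda_1)+q_2\lambda_2(1-\lambda_2)-g\lambda_2(1-\lambda_1)\\&\le(\lambda_1-\lambda_2)\big(q_1(1-\lambda_1)+q_2\lambda_2\big)<0.\end{aligned}$$
This contradicts Schofield's theorem. ∎

Direct substitution shows that $\delta_k$ solves $\langle\ell(d),x_3\rangle=0$ for even $k$, and $\langle x_1,\alpha-\ell(d)\rangle=0$ for odd $k$. Likewise, $\ell(\delta_*)$ is the point where the line $\ell$ meets the plane of Lemma 4. By (R), every positive recorded number is at least $\bar d$.

To show that one of them equals $\bar d$, associate with each round the path $0\to x_1\to x_1+x_2\to\alpha$. A completed round deforms this path across two triangles, spanned by the old and the new active pair. The last path deforms to the segment $[0,\alpha]$ across the triangle of its active pair and the triangle $(0,\beta_*,\alpha)$. Each of these triangles is a face of a tetrahedron (8) and lies in one of the supporting planes above.

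Define
$$\varphi(c,u,s)=L(s-u)-c,\qquad\psi(c,u,s)=L(u-s)-u.$$
The line $\ell$ is the zero set of the map $\pi(\beta)=(\varphi(\beta),\psi(\alpha-\beta))$. Under $\pi$, the initial path, closed up by $[0,\alpha]$, becomes the quadrilateral
$$(0,-N),\quad(LN,(L-1)N),\quad(K,(L-1)N),\quad(-D,0).$$
This quadrilateral winds once around the origin. Therefore $\ell$ meets one of the triangles.

The meeting point is not $\ell(0)=(0,N,N)$. That point is a corner of the box containing $\Pi$, so it would have to be a vertex of one of the paths. If $x_1=\ell(0)$, then $x_2$ and $x_3$ are parallel, which is impossible. If $x_1+x_2=\ell(0)$, then $x_3=(D,0,0)$ and $\langle x_3,x_2\rangle\le0$. But the odd round that produced this $x_3$ ended with $\langle x_3,x_2\rangle>0$.

By (R), the meeting point is $\ell(\bar d)$. Hence $\bar d$ is the smallest positive recorded number, which completes the converse. We have also shown that, for the triple of some round,
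$$\ell(\bar d)=\textstyle\sum_p\lambda_px_p\quad\text{with rational }1\ge\lambda_1\ge\lambda_2\ge\lambda_3\ge0.\tag{10}$$

## 5 Achievable Schemes for Fading Channel Gains

Each scheme has independent information symbols $\mathbf v=(\mathbf v_1,\dots,\mathbf v_L)$ and private jamming symbols. Coding over many blocks achieves the secure sum rate
$$I(\mathbf v;\mathbf Y)-I(\mathbf v;\mathbf Z)\tag{11}$$
per block [3, Corollary 1]. In every slot, all users scale their signals by a common factor to meet the power constraint. This factor may depend on the channel, but not on $P$.

### 5.1 $N^2+D^2\ge LND$

Since $L\ge3$, one of $D/N$ and $N/D$ is at least $L-1+1/L$ in this regime.

In the first case, $L(N-K)\ge N$. The images of the nullspaces of the $\mathbf G_i$ then span the receiver's space, and zero-forcing achieves $N$.

In the second case, choose integers $0\le n_i\le N-(L-1)D$ with sum $D$. The receiver chooses $n_i\times N$ matrices $\mathbf E_i$ such that $\mathbf E_i\mathbf H_j\mathbf A_j=0$ for $j\neq i$ and $\mathbf E_i\mathbf H_i\mathbf A_i$ has rank $n_i$. Multiplying $\mathbf A_i$ on the right by an invertible matrix moves the $i$th of these row spaces alone. So the matrices $\mathbf E_i\mathbf H_i\mathbf A_i$ generically stack to an invertible matrix. We make this matrix the identity by changing the basis $\mathbf A$.

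User $i$ sends $\mathbf A_i\mathbf k_i$ with $\mathbf k_i\sim\mathcal N(0,P\mathbf I_D)$, and $\mathbf v_i$ is the $i$th block of $\mathbf k_i$. The receiver recovers $\mathbf v$ to within noise. Since $\mathbf{GA}=0$, the eavesdropper's signal depends only on the differences $\mathbf k_i-\mathbf k_L$. These differences and $\mathbf v$ form a nondegenerate Gaussian vector with covariance proportional to $P$. The leakage is therefore bounded, and $D$ is achieved.

### 5.2 $N^2+D^2<LND$

Let $\mathcal P_w$ be the space of polynomials in $t$ of degree less than $w$. We begin with a rank criterion.

**Lemma 5.** *Consider a bipartite graph of sources and sinks with nonnegative integer weights $w$, where $w(v)\le w(v')$ on every edge from a source $v$ to a sink $v'$. Suppose every set of sinks has total weight at most that of its neighbors. Let each edge multiply by a generic polynomial of degree at most $w(v')-w(v)$. Then the resulting map $\bigoplus_{\rm sources}\mathcal P_{w(v)}\to\bigoplus_{\rm sinks}\mathcal P_{w(v')}$ is onto.*

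*Proof.* It suffices to find one good choice of polynomials. Identify $\mathcal P_w$ with the binary forms of degree $w-1$. The group $GL_2(\mathbb C)$ acts on forms, compatibly with multiplication.

Any two subspaces $M,M'\subseteq\mathcal P_w$ become transversal after one of them is translated by this action. Indeed, at a point where its Wronskian is nonzero, a subspace has vanishing orders $0,1,2,\dots$. Move such a point of $M$ to $\infty$ and such a point of $M'$ to $0$. Rescaling $t$ makes $M'$ tend to $\mathcal P_{\dim M'}$, which is transversal to $M$.

By Hall's theorem, there is an integer flow that fills every sink and respects the source weights. Take one with minimal support. Its support is a forest, since flow can be shifted around any cycle. Set the polynomials outside the forest to zero, and root each tree at a sink. Let $f_v$ be the flow between $v$ and its parent, with $f_v=0$ at the root.

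Working upward, we choose the polynomials below each node $v$ so that its subtree maps onto all its sinks other than $v$. Let $M_v\subseteq\mathcal P_{w(v)}$ be the set of values at $v$ that are compatible with zero output at those sinks. We also require $\dim M_v\ge f_v$ at a source and $\operatorname{codim}M_v\le f_v$ at a sink. Let $v_j$ be the children of $v$, and give their edges nonzero polynomials $p_j$.

If $v$ is a sink, then $M_v=\sum_jp_jM_{v_j}$. Translating the branches separately makes its dimension at least $\sum_jf_{v_j}=w(v)-f_v$.

If $v$ is a source, first translate the subtree of each $v_j$ so that $p_j\mathcal P_{w(v)}+M_{v_j}=\mathcal P_{w(v_j)}$. The spaces $\{h:p_jh\in M_{v_j}\}$ have codimension at most $f_{v_j}$. Next translate the whole branches so that these codimensions add. Then $\mathcal P_{w(v)}$ maps onto $\bigoplus_j\mathcal P_{w(v_j)}/M_{v_j}$, and its kernel $M_v$ has dimension at least $f_v$.

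At each root we obtain surjectivity. ∎

**The polynomial channel.** Put $d=\bar d$ and take the triple $x_p=(c_p,u_p,s_p)$ of (10). Choose $n$ so that the numbers $w_p=n\lambda_p$ are integers. Divide the coordinates of the nullspace, of the receiver and of each transmitter into three groups, of sizes $c_p$, $u_p$ and $s_p$, respectively.

Let $\mathbf A_i(t)$ and $\mathbf T_i(t)$ be block upper triangular polynomial matrices whose $(p,p')$ blocks have degree at most $w_p-w_{p'}$. Their coefficients are independent indeterminates $\xi=(\xi_1,\dots,\xi_r)$, and we work over the field $\mathbb Q(\xi)$. By Lemma 2, a generic constant matrix with the block pattern of $\mathbf T_i$ is invertible.

Let $\mathcal C$, $\mathcal U$ and $\mathcal S$ be the spaces of polynomial columns, for the three kinds of coordinates, whose entries in group $p$ lie in $\mathcal P_{w_p}$. Their dimensions are the entries of $n\ell(d)$. Let $\mathcal U'$ and $\mathcal S'$ be the corresponding spaces of rows, with entries in $\mathcal P_{n-w_p}$. Then $\mathbf A_i\mathcal C\subseteq\mathcal S$, $\mathbf T_i\mathcal U\subseteq\mathcal S$ and $\mathcal S'\mathbf T_i\subseteq\mathcal U'$.

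**Lemma 6.**

*(a) Every element of $\mathcal S^L$ has the form $(\mathbf A_ik+\mathbf T_iy_i)_i$ with $k\in\mathcal C$ and $y_i\in\mathcal U$.*

*(b) If $b_i\in\mathcal S'$ and $b_1\mathbf T_1=\dots=b_L\mathbf T_L$, then all $b_i=0$.*

*Proof.* We first show that for $p<p'$, neither of the following can occur:
$$\varphi(x_p)<0<\varphi(x_{p'}),\qquad\qquad\psi(x_p)>0>\psi(x_{p'}).\tag{12}$$
Let $A_i,T_i$ be the maps of $F_p$, and let $A_i',T_i'$ be those of $F_{p'}$. They have maximal rank, since rigid representations are general.

In the first case, counting dimensions gives a nonzero $(k,y_1,\dots,y_L)$ with $A_ik+T_iy_i=0$ for all $i$. It also gives rows $\eta_i$, not all zero, with $\sum_i\eta_iA_i'=0$ and $\eta_iT_i'=0$. If $u_p\le s_p$, then $k\ne0$. Otherwise we may take $k=0$ and all $y_i\ne0$.

In the second case, put $k=0$. Counting dimensions gives $y_i\in\ker T_i$, not all zero, with $\sum_iy_i=0$. It also gives rows $\eta_i$, not all zero, with $\eta_1T_1'=\dots=\eta_LT_L'$. If $s_{p'}\le u_{p'}$, all these rows are nonzero. Otherwise we may choose them nonzero in the left nullspaces.

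In both cases, $(\dot A_i,\dot T_i)_i\mapsto\sum_i\eta_i(\dot A_ik+\dot T_iy_i)$ is a nonzero functional that vanishes on the image of (6). This contradicts $\operatorname{Ext}(F_p,F_{p'})=0$.

By (10), $\sum_pw_p\varphi(x_p)=0$ and $\sum_p(n-w_p)\psi(x_p)=0$. Since (12) is excluded, every tail of the first sum and every initial part of the second sum is nonpositive. That is, for every $j$,
$$\sum_{p\ge j}w_p(s_p-u_p)\le\frac1L\sum_{p\ge j}w_pc_p,\qquad\sum_{p\le j}(n-w_p)(u_p-s_p)\le\frac1L\sum_{p\le j}(n-w_p)u_p.\tag{13}$$

For (a), take a set of coordinates of $\mathcal S^L$. For each user $i$ that it involves, let $j_i$ be the first group it meets. Its neighbors are the groups $p\ge j_i$ of the $i$th copy of $\mathcal U$, and the groups $p\ge\min_ij_i$ of $\mathcal C$. Summing the first inequality in (13) over $j=j_i$ verifies the hypothesis of Lemma 5.

For (b), let $\mathbf P_i(t)$ be generic block triangular matrices on the receiver's coordinates, with the same degree bounds. In the same way, the second inequality in (13) shows that
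$$\mathcal U'\oplus(\mathcal S')^L\to(\mathcal U')^L,\qquad(e,b_1,\dots,b_L)\mapsto(e\mathbf P_i+b_i\mathbf T_i)_i$$
is onto. Both sides have dimension $Lnd$, so the map is injective. Thus (b) holds for the matrices $\mathbf T_i\mathbf P_i^{-1}$. These have the same block pattern and degree bounds as $\mathbf T_i$, so (b) holds for generic $\mathbf T_i$. ∎

Choose a complement $\mathcal M_i$ of $\mathbf T_i\mathcal U$ in $\mathcal S$. It has dimension $nd/L$. User $i$ forms
$$X_i=v_i+\mathbf T_iz_i,$$
where $v_i\in\mathcal M_i$ is the information and $z_i\in\mathcal U$ is the jamming.

**The receive filter.** In Lemma 6(b), raise every degree bound on the $b_i$ by one. This adds $LN$ unknowns and $(L-1)N$ equations to a square system, so there are $N$ independent solutions. Stack them into $N\times N$ matrices with
$$\mathbf B_1\mathbf T_1=\dots=\mathbf B_L\mathbf T_L=:\mathbf E.$$
The matrix $\mathbf E(0)$ is invertible. Otherwise, since each $\mathbf T_i(0)$ is invertible, some nonzero solution would be divisible by $t$, contradicting Lemma 6(b). The filtered signal is
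$$\mathbf E\sum_i\mathbf T_i^{-1}X_i=\sum_i\mathbf B_iX_i\in(\mathcal P_n)^N.\tag{14}$$

This signal determines every $v_i$. To see this, suppose it is zero. The determinants $\det\mathbf T_i$ are pairwise coprime, because their coefficients involve disjoint indeterminates and $\mathbf T_i$ is generically invertible at any given point. So the poles of different users cannot cancel, and each $\mathbf T_i^{-1}X_i$ is a polynomial.

Now multiply all coordinates in group $p$ by $t^{-w_p}$ and let $t\to\infty$. Then $X_i$ tends to zero, and $\mathbf T_i$ tends to a generic block triangular matrix, which is invertible. Hence $\mathbf T_i^{-1}X_i\in\mathcal U$, and $v_i=0$.

**Realizing the polynomial channel.** Consider the map that takes real values $(\xi,\tau)$ and a choice of real bases, and returns the representation equal to $(\mathbf A_i(\tau),\mathbf T_i(\tau))$ in those bases. By Lemma 2, almost every real representation is in its image. By Sard's theorem, almost every one is a regular value. Hence a set of representations whose preimage is null is itself null.

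Give the domain a positive probability density. Given a channel, draw a Gaussian basis $\mathbf A$ of its nullspace, and then draw a preimage from the conditional distribution. We call this preimage a *lift*. By the previous paragraph, the lift has an absolutely continuous law whenever the channel does. The randomness used here is public, and it can be fixed once the code is chosen. In the bases of the lift,
$$\mathbf H_i=\mathbf T_i(\tau)^{-1},\qquad\textstyle\sum_i\mathbf G_i\mathbf A_i(\tau)=0.$$

By Lemma 6(a), there is a linear map $\Gamma:\bigoplus_i\mathcal M_i\to\mathcal U^L$ such that, at almost every lift,
$$\sum_i\mathbf G_iX_i(\tau)=\sum_i\mathbf G_i\mathbf T_i(\tau)\,(z+\Gamma v)_i(\tau).\tag{15}$$
Use the monomial basis of $\mathcal U$. Rescale the bases of the $\mathcal M_i$ and the filter so that these bases, $\Gamma$ and the $\mathbf B_i$ all have coefficients in $\mathbb Z[\xi]$.

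**Signaling.** Let $m$ be large, and let $m_0$ bound the degrees in $\Gamma$. Each coordinate of $v_i$ is a polynomial in $\xi$ of degree less than $m$ in every variable. Each coordinate of $z_i$ is such a polynomial of degree less than $m+m_0$. Their coefficients are the symbols $\mathbf v$ and $\mathbf z$. User $i$ transmits $X_i$ evaluated at the lift. The scheme has three properties.

1. There are $ndm^r$ information symbols.
2. By (15), the eavesdropper's signal depends on the symbols only through $\mathbf z+\tilde\Gamma\mathbf v$, for a fixed integer matrix $\tilde\Gamma$.
3. Each entry of (14) is a combination of $\Theta=n(m+m_1)^r$ monomials in $(\xi,\tau)$, with $m_1$ independent of $m$. The coefficients are integer linear forms in the symbols, and together they determine $\mathbf v$.

For fading gains, take i.i.d. $\mathcal N(0,P)$ symbols and keep them for $\Theta$ slots with independent lifts. Almost surely, the filters $\mathbf E(\tau)$ and the $\Theta\times\Theta$ matrix of monomial values are invertible. So the receiver obtains $\mathbf v$ to within noise, and Fatou's lemma gives
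$$I(\mathbf v;\mathbf Y)\ge ndm^r\rho-o(\rho).$$
The leakage is at most $I(\mathbf v;\mathbf z+\tilde\Gamma\mathbf v)$, which is a constant. By (11), the scheme achieves $d\,m^r/(m+m_1)^r$. This tends to $\bar d$ as $m\to\infty$.

## 6 Achievable Schemes for Fixed Channel Gains

The schemes of Section 5.1 use one slot, so they apply without change. In the remaining regime, we use the signals of Section 5.2 with a single lift and integer symbols.

The theorem of Kleinbock and Margulis [22] on nondegenerate manifolds has the following consequence. For almost every $(\xi,\tau)$ and every $\epsilon>0$, there is $c>0$ such that every nonzero integer combination of our $\Theta$ monomials, with coefficients bounded by $Q$, has absolute value at least $cQ^{-\Theta-\epsilon}$. Almost every channel has a lift with this property, at which (15) holds and $\mathbf E(\tau)$ is invertible.

Draw the symbols uniformly from $\{-Q,\dots,Q\}$, where $Q=\lfloor P^{1/(2\Theta+4\epsilon)}\rfloor$. Scale the inputs by a small constant times $\sqrt P/Q$. In each entry of (14), distinct coefficient vectors are then separated by at least a constant times $Q^{\epsilon}\cdot Q^{-1}$ under the bound just stated. Since one of the $\Theta$ monomials is the constant $1$, the theorem in fact holds with exponent $-(\Theta-1)-\epsilon$, so the separation is at least a constant times $Q^\epsilon$. The error probability therefore vanishes, and Fano's inequality gives
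$$I(\mathbf v;\mathbf Y)\ge\frac{ndm^r}{\Theta+2\epsilon}\,\rho-o(\rho).$$
Each entry of $\mathbf z+\tilde\Gamma\mathbf v$ takes $O(Q)$ values, so
$$I(\mathbf v;\mathbf Z)\le H(\mathbf z+\tilde\Gamma\mathbf v)-H(\mathbf z)=O(1).$$
Letting $m\to\infty$ in (11) achieves $\bar d$. This completes the proof of Theorem 1.

## 7 Proof of Theorem 2

By homogeneity, we normalize $N=1$ and write $D=\sigma$ and $\alpha(\sigma)=(\sigma,1,1)$. Lemma 2 and (R) apply at rational $\sigma$ after denominators are cleared.

### 7.1 Plateau Endpoints

**Lemma 7.** *Let $e$ precede $e'$ in a frame, with $\varphi(e)>0$ and $\psi(e')>0$. Suppose $\alpha(\sigma_0)=me+m'e'$ with $m,m'>0$. Then near $\sigma_0$, the ratio $d_s/N$ is constant on one side, and $d_s/D$ is a positive constant on the other. In particular, $L-\sigma_0$ is a plateau endpoint.*

*Proof.* The map $\pi$ sends $0$ and $\alpha$ to the two negative half-axes, and it sends $me$ into the open positive quadrant. So $\ell$ crosses the interior of the triangle $(0,me,\alpha)$. That is,
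$$\ell(d_0)=\lambda me+\lambda'm'e',\qquad1>\lambda>\lambda'>0,\quad d_0>0 .$$

By (7), there are frames $(e,e',e^+)$ and $(e^-,e,e')$. In each, the coefficient of $e^\pm$ in $\alpha(\sigma)$ is affine in $\sigma$ and vanishes at $\sigma_0$. It is not identically zero, since otherwise $e$ would lie in the plane $u=s$ and $\varphi(e)\le0$.

Take $\sigma$ near $\sigma_0$ on the side where the coefficient of $e^+$ is positive. The point $\ell(d_0)$ does not depend on $\sigma$. It still satisfies (8), and it lies on the supporting plane $\langle\beta,e^+\rangle=0$. By (R), $d_s=d_0$.

On the side where the coefficient of $e^-$ is positive, put $d=d_0\sigma/\sigma_0$. Then
$$\alpha(\sigma)-\ell(d)=\frac{\sigma}{\sigma_0}\big(\alpha(\sigma_0)-\ell(d_0)\big).$$
So $\ell(d)$ satisfies (8) with $\lambda_1=1$, and it lies on the supporting plane $\langle e^-,\alpha-\beta\rangle=0$. By (R), $d_s=d_0\sigma/\sigma_0$. The two formulas differ, so they hold on opposite sides of $\sigma_0$. ∎

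### 7.2 Nested Cells

A *cell* consists of a frame and a closed interval of positive length on which $q(\alpha(\sigma))<0$, subject to the following condition. Writing $\alpha(\sigma)=\sum m_p(\sigma)e_p$, either

- (type A) $m_1>0$ throughout, while $m_2$ and $m_3$ are positive in the interior and vanish at opposite endpoints; or
- (type B) the same holds with $m_1$ and $m_3$ exchanged.

Every cell contains infinitely many cells of the other type, which we call its *children*. To construct them, consider type A. At the endpoint where $m_3=0$, we have $q(m_1e_1+m_2e_2)<0$. Hence
$$\chi=\frac{-\langle e_2,e_1\rangle}{\sqrt{q(e_1)q(e_2)}}>2.$$
Repeating the first operation in (7) gives frames $(r_{j+1},r_j,e_3)$ for $j\ge0$, with $r_0=e_1$. Writing $\hat x=x/\sqrt{q(x)}$, we have
$$\hat r_1=\chi\hat e_1+\hat e_2,\qquad\hat r_{j+1}=\chi\hat r_j-\hat r_{j-1}.$$
Thus the rays of the $r_j$ move strictly monotonically from $e_1$ toward $e_2$. They converge to the first ray on which $q=0$.

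As $\sigma$ crosses the cell, the ray of $m_1e_1+m_2e_2$ moves monotonically from $e_1$ to a ray on which $q<0$. So it passes each $r_j$ at some point $\sigma_j$. The $j$th child is the frame $(r_{j+1},r_j,e_3)$ with the interval between $\sigma_j$ and $\sigma_{j+1}$. Type B is the mirror image: its children have frames $(e_1,r_j,r_{j+1})$ with $r_0=e_3$.

*Proof of part (a).* Two applications of (7) to the initial frame give the frame $(e,e',e'')$ with
$$e=(L,0,L-1),\qquad e'=(1,0,1),\qquad e''=(0,1,0).$$
We have $\alpha(\sigma)=(\sigma-1)e+(L-(L-1)\sigma)e'+e''$. For $L\ge3$, this is a type B cell on $[1,L/(L-1)]$. Its children have frames $(e,y_{k-1},y_k)$ for $k\ge1$, where
$$y_k=(a_k,a_{k+1},a_k).$$
Here $\varphi(e)=L(L-2)>0$ and $\psi(y_{k-1})=(L-1)a_k-La_{k-1}>0$. The coefficient of $y_k$ in $\alpha(\sigma)$ is
$$\langle\alpha(\sigma),y_k\rangle=a_{k+1}-(L-1)a_k\sigma.$$
Lemma 7 applies where this coefficient vanishes, and the plateau lies on the side of smaller $\sigma$. Its height solves $\langle\ell(d),y_k\rangle=0$. These are the stated endpoint and height. ∎

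### 7.3 Uncountably Many Accumulation Points

The form $q$ has signature $(2,1)$ and is positive definite on the plane $s=0$. So $\Lambda=\{q\le0,\ s\ge0\}$ is a convex cone. For a nonnegative vector $x$ with $q(x)>0$, define
$$\operatorname{cap}(x)=\{v\in\mathbb R_{\ge0}\,x+\Lambda:\ q(v)>0\}.$$
If $v\in\operatorname{cap}(x)$, then $\operatorname{cap}(v)\subseteq\operatorname{cap}(x)$.

Call a cell *good* if $\varphi>0$ on $\operatorname{cap}(e_1)$ and $\psi>0$ on $\operatorname{cap}(e_3)$. In a good cell, Lemma 7 applies at the endpoint where $m_2=0$. The children of a good cell are good, because each $r_j$ lies between $r_0$ and a ray of $\Lambda$, and hence in $\operatorname{cap}(r_0)$. It remains to find one good cell.

We use the fact that caps shrink near $\Lambda$. Let unit vectors $x_k$ converge to $x$ with $q(x)=0$, and let $v_k=t_kx_k+w_k$ be unit vectors in $\operatorname{cap}(x_k)$, with $w_k\in\Lambda$. The $s$-coordinate shows that $t_k$ and $w_k$ are bounded. If $B$ is the symmetric bilinear form of $q$, then $q(v_k)>0$ implies
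$$t_kq(x_k)+2B(x_k,w_k)>0.$$
So every limit point $w$ of the $w_k$ satisfies $B(x,w)\ge0$. For $x,w\in\Lambda$, the reverse Cauchy–Schwarz inequality makes this possible only if $w$ is a multiple of $x$. Hence $v_k\to x$.

The type A cell $(e,y_{k-1},y_k)$ has a child with frame $(z_k,e,y_k)$, where
$$z_k=y_{k-1}+\big((L-1)a_k-a_{k-1}\big)e .$$
We have $q(y_k)=q(z_k)=1$, and $a_k/a_{k-1}\to\nu=(L+\sqrt{L^2-4})/2>2$. Therefore $y_k/a_k$ and $z_k/a_{k-1}$ converge to nonzero vectors $y$ and $z$ with $q(y)=q(z)=0$. These limits satisfy
$$\begin{aligned}\psi(y)&=(L-1)\nu-L>0,\\ \varphi(z)&=L-1-L\nu+L(L-2)\big((L-1)\nu-1\big)\ge L\nu-1>0.\end{aligned}$$
Since the caps shrink, the cell $(z_k,e,y_k)$ is good for all large $k$.

*Proof of part (b).* In any good cell, the children with $j=1$ and $j=3$ are good, disjoint, and contained in its interior. Each infinite sequence of choices between them gives nested compact intervals. Every interval in such a sequence has an endpoint to which Lemma 7 applies. These endpoints are distinct, and they accumulate at a point of the intersection. Different sequences have disjoint intersections, so there are uncountably many accumulation points. ∎

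## 8 Conclusions

We determined the optimal sum s.d.o.f. of the multiple access wiretap channel with $L\ge3$ users, $N$ antennas at every legitimate terminal and $K$ antennas at the eavesdropper. The result assumes fully known gains, and it holds under continuous fading and for almost all fixed gains. The two-user curve has a single interior plateau. With three or more users there are infinitely many, and the accumulation points of their endpoints form an uncountable closed set, which therefore contains a Cantor set. We have not determined the Hausdorff dimension of this set, nor treated unequal numbers of antennas at the legitimate terminals.
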